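# Minimum Diameter Clustering Under Connectivity Constraints: A Poly(log log N) Approximation for Metric Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $N$ entities are given, with dissimilarities satisfying the triangle inequality and an arbitrary connected graph $H$ that tells which entities are contiguous. The diameter of a partition is the largest dissimilarity within one of its clusters. We seek a partition into $M$ clusters, each connected in $H$, with minimum diameter. The best published approximation ratio for this problem is $O(\log^2 M)$, which is of order $\log^2 N$ in the worst case. We give a randomized algorithm, running in expected polynomial time, whose ratio is $O((\log\log N)^6)$ for every $M$. The same ratio holds for the radius criterion, i.e., for the connected $k$-center problem. It also holds when contiguous entities with dissimilarity below a given threshold must be kept together. The algorithm turns any cover by $M$ overlapping connected sets into a connected partition. We deduce that the worst-case factor by which forbidding overlaps increases the diameter lies between $\Omega(\log\log N)$ and $(\log\log N)^{3+o(1)}$.

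**Keywords:** Constrained clustering; Connectivity; Diameter; Connected $k$-center; Approximation algorithm.

## 1 Introduction

A partition of a set of entities is usually judged by the separation between its clusters and by the homogeneity of each of them. When the entities are geographical areas or nodes of a network, each cluster is often required to be connected in a contiguity graph $H$. Early methods for this setting were mostly agglomerative heuristics (Ferligoj and Batagelj 1982; see Murtagh 1985 for a review).

Hansen, Jaumard, Meyer, Simeone and Doring (2003) study separation, measured by the split, i.e., the smallest dissimilarity between entities of different clusters. They show that maximizing it over connected partitions is easy on trees and strongly NP-hard in general. They also observe that the *border split*, in which only contiguous pairs are counted, is maximized by an algorithm of Monestiez (1977). Neither criterion prevents chaining, by which very dissimilar entities end up in one cluster. They suggest that contiguity constraints may reduce this effect, and point to the diameter as a criterion to use when homogeneity matters most. This raises the question addressed here: how well can chaining be controlled when clusters must be connected?

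We assume that the dissimilarities satisfy the triangle inequality. Without constraints, the minimum diameter and the minimum radius of a partition into $M$ clusters can then be approximated within a factor 2 (Gonzalez 1985). The same holds for connected clusters that are allowed to overlap (Ge *et al.* 2008; Drexler *et al.* 2022). The difficulty is to remove the overlaps. Giving a shared entity to one cluster may cut another cluster into pieces. These pieces must join neighboring clusters, which may cut further clusters. Thus the constraints themselves produce chaining.

Drexler *et al.* (2022) remove the overlaps at the cost of a factor $O(\log^2 M)$, and obtain better factors in spaces of small dimension. They also show that a factor $\Omega(\log\log M)$ is sometimes unavoidable. Eube and Röglin (2026) report $O(\log^2 M)$ as the best known ratio for general graphs and metrics. They prove that the radius is NP-hard to approximate within $o(\log^* M)$, and give exact algorithms for the radius on graphs of bounded treewidth. A ratio $O(\log N)$ can be deduced from a theorem of Chen, Hathcock, Hershkowitz and Ravi (2025), as noted in Remark 1 below.

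We obtain the ratio $O((\log\log N)^6)$ for all contiguity graphs and all metrics. As a function of the size of the instance, this is an exponential improvement. It is within a fixed power of the best bound obtainable by comparison with overlapping clusters. It is asymptotically smaller than $\log^2 M$ whenever $\log M$ grows faster than $(\log\log N)^3$. For very small $M$, the earlier bound remains better.

The algorithm grows clusters from $M$ roots. It keeps track of how many small balls are needed to cover a connected set of unassigned entities with moderate diameter. A set that needs many balls has many nearly independent ways of reaching a cluster. One random step therefore reaches all sets in a maximal disjoint family of such sets. Once these are absorbed, the number of balls needed falls to about its square root, while their radius grows only by an additive constant. After $O(\log\log M)$ rounds this number is polylogarithmic in $N$, and a deterministic coloring procedure completes the partition.

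Several known tools are used. The random partitions are those of Calinescu, Karloff and Rabani (2005), analyzed as in Mendel and Naor (2007). The sampling in Section 4 follows an idea of Gfeller and Vicari (2007). The last step treats color classes in turn, as Drexler *et al.* do, and takes the colors from distributed network decomposition (Rozhoň and Ghaffari 2020; Ghaffari, Grunau and Rozhoň 2021). Following a random phase by a deterministic one is also the pattern of the shattering method (Barenboim *et al.* 2016). Here, however, the remaining components may be large, and only their local covering numbers become small.

The plan of the paper is as follows. Section 2 states the problem and the results. Section 3 introduces partial partitions and their basic properties. Section 4 shows how neighboring entities can agree on a small set of roots. The random step is analyzed in Section 5, and the completion of the partition in Section 6. The algorithm is assembled in Section 7. Section 8 contains brief conclusions.

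## 2 Problem statement and main results

We identify the $N$ entities with the vertices of a connected undirected graph $H=(V,E(H))$. The dissimilarities $d(u,v)$ are nonnegative rationals with

$$d(v,v)=0,\qquad d(u,v)=d(v,u),\qquad d(u,v)\le d(u,x)+d(x,v).$$

No relation between $d$ and $H$ is assumed. Distances refer to $d$ unless they are called graph distances. We write $B(x,a)=\{v\in V: d(x,v)\le a\}$.

Let $H(S)$ be the subgraph induced by $S\subseteq V$. A nonempty set $S$ is *connected* if $H(S)$ is connected. Its *diameter* is $\max_{u,v\in S}d(u,v)$ and its *radius* is $\min_{u\in S}\max_{v\in S}d(u,v)$. The diameter or radius of a family of sets is the largest value over its members. A *connected $M$-partition* is a partition of $V$ into $M$ connected sets. A *connected $M$-cover* is a family of at most $M$ connected sets with union $V$.

The problem is to find a connected $M$-partition of minimum diameter, where $2\le M\le N$. Throughout the paper,

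$$\mu=\lceil\log_2\log_2(2M)\rceil,\qquad \lambda=\lceil\log_2\log_2(2N)\rceil,\qquad \Lambda=1+\ln N,$$

and all implied constants are absolute. Randomness affects the running times of our algorithms but not their guarantees.

**Theorem 1** *Given a connected $M$-cover of diameter at most $\Delta$, one can find in expected polynomial time a connected $M$-partition of diameter $O(\mu\lambda^5)\Delta$. Moreover, there exists one of diameter $O(\mu\lambda^2\log^{b}(2\lambda))\Delta$, where $b$ is an absolute constant.*

The proof occupies Sections 3 to 7. We first draw its consequences.

**Theorem 2** *One can find in expected polynomial time a connected $M$-partition whose diameter and radius are both within a factor $O(\mu\lambda^5)=O((\log\log N)^6)$ of their minimum values.*

**Proof:** We use the greedy cover of Ge *et al.* (2008) and Drexler *et al.* (2022). Fix a threshold $a$. While some vertex $x$ is uncovered, add to the cover the component of $H(B(x,a))$ containing $x$. Each such set has diameter at most $2a$.

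Let $\Delta^*$ be the minimum diameter of a connected $M$-partition. If $a\ge\Delta^*$, the set added for $x$ contains the cluster of $x$ in an optimal partition, so at most $M$ sets are added. Take the smallest dissimilarity value $a$ for which at most $M$ sets are added. Then $a\le\Delta^*$, and Theorem 1 applies with $\Delta=2a$.

The statement on the radius follows, since a radius never exceeds the corresponding diameter and $\Delta^*$ is at most twice the minimum radius. ∎

Separation can be imposed at the same time. The border split of a partition is the smallest value of $d(u,v)$ over the edges $\{u,v\}$ of $H$ that join different clusters.

**Corollary 1** *Suppose that some connected $M$-partition has border split at least $s$. Then one can find such a partition, in expected polynomial time, with diameter within a factor $O(\mu\lambda^5)$ of the smallest diameter $\Delta_s^*$ of such partitions.*

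**Proof:** Contract all edges of $H$ with dissimilarity less than $s$. The admissible partitions correspond exactly to the connected $M$-partitions of the contracted graph. Each contracted set lies in a cluster of an optimal admissible partition, so its diameter is at most $\Delta_s^*$.

Choose a representative in each contracted set and use the dissimilarities between representatives. The minimum diameter of the new instance is at most $\Delta_s^*$. Apply Theorem 2 and undo the contraction, which adds at most $2\Delta_s^*$ to the diameter. ∎

The border split cannot be replaced here by the split unless NP has randomized polynomial algorithms, since feasibility alone is then NP-complete (Hansen *et al.* 2003).

Some loss in Theorem 1 is necessary, by the $\Omega(\log\log M)$ bound of Drexler *et al.* (2022). We include a short example only so that the dependence on $N$ can be checked. Like the construction of Eube and Röglin (2026), it uses one coordinate per layer.

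**Proposition 1** *For every $m\ge1$ there is an instance with $\log_2\log_2N\le m+O(1)$ that has a connected $M$-cover of diameter at most 2 and no connected $M$-partition of diameter less than $m$.*

**Proof:** Let $q_i=2^{2^{m-i}}$, let $X=\prod_{i=1}^m\{1,\dots,q_i\}$, and let $M=|X|$. For $x\in X$ and $i\le m$, let $x^{(i)}$ be the string $x$ with its $i$th coordinate replaced by $*$. Put $x^{(m+1)}=x$.

The graph consists of $X$ and of $M+1$ blocks. Level $i$ of a block, for $1\le i\le m+1$, has one vertex for each distinct string $x^{(i)}$. For each $x\in X$ and each block, include the path $x,x^{(1)},\dots,x^{(m+1)}$. Dissimilarities are Hamming distances between strings. For each $x$, the paths starting at $x$ form a connected set of diameter at most 2, and these sets cover $V$. Also $N=O(mM^2)$ and $M<2^{2^m}$.

Consider a connected $M$-partition. Some block contains no whole cluster. Each cluster meeting this block then contains a vertex of $X$; fix one and call it the origin of the cluster.

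Choose $a_1,\dots,a_m$ in turn. Let $W_i$ be the set of vertices at level $i$ of the block whose strings begin with $a_1,\dots,a_{i-1}$. Since $|W_i|=q_{i+1}\cdots q_m<q_i$, we can choose $a_i$ different from the $i$th coordinate of the origin of every cluster meeting $W_i$.

Let $v$ be the vertex at level $m+1$ with string $(a_1,\dots,a_m)$. Edges between levels at least $i$ preserve the first $i-1$ coordinates. Hence every path from $v$ to $X$ meets every $W_i$, and so does the cluster of $v$. Its origin therefore differs from $v$ in all $m$ coordinates. ∎

**Remark 1.** Chen *et al.* (2025) consider directed multigraphs with colored arcs in which each of $N$ terminals has a monochromatic path to a root. They find an arborescence in which the path of each terminal changes color $O(\log N)$ times. Give a spanning tree of each set of the cover its own color, and direct it toward a new common root. Their theorem then gives a connected partition of diameter $O(\log N)\Delta$. Their bound on color changes is tight, so Theorem 1 requires a different argument.

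## 3 A combinatorial formulation and some basic properties

Let $T_1,T_2,\dots$ be the sets of the given cover. Delete from $H$ all edges with dissimilarity greater than $\Delta$. Each $T_i$ remains connected, and we no longer need $H$ itself to be connected.

It suffices to find at most $M$ clusters. Indeed, detaching a leaf from a spanning tree of a cluster adds one cluster and does not increase the diameter. If $\Delta=0$, the components of $H$ will do. We may thus assume, after scaling, that $\Delta=1$.

Choose one vertex in each $T_i$, and let $Z$ be the set of these *roots*. A *partial partition* is a family of disjoint connected clusters, one for each root and containing that root. We denote by $U$ the set of unassigned vertices. The *reach* is the largest distance from an assigned vertex to the root of its cluster. Initially the clusters are the single roots and the reach is 0. Our aim is to empty $U$ while keeping the reach small, since the final diameter is at most twice the reach.

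Call a set *anchored* if it contains an assigned vertex or a neighbor of one. Assignments are never undone, so an anchored set remains anchored.

**Proposition 2** *Given pairwise disjoint anchored connected sets of diameter at most $a$, one can assign all their vertices while increasing the reach by at most $a+1$.*

**Proof:** Let $Q$ be one of the sets and let $C$ be a component of $H(Q\cap U)$. Then $C$ has an assigned neighbor. If $C=Q$, this holds because $Q$ is anchored, and otherwise because $Q$ is connected. Add all these components simultaneously, each to the cluster of such a neighbor. Clusters remain connected, and every new vertex is within distance $a+1$ of an old vertex of its cluster. ∎

We call this operation *absorbing* the sets.

For each $v$, fix a set $T_i$ containing it. If $v\in U$, the *lead* $L(v)$ is the component of $H(T_i\cap U)$ containing $v$. It is connected and has diameter at most 1. It is anchored, because $T_i$ is connected and contains a root.

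For $Q\subseteq V$ and $r\ge1$, consider covering $Q$ by balls of radius $r$ centered at roots. Let $\tau_r(Q)$ be the value of the linear relaxation of this set covering problem. By duality,

$$\tau_r(Q)=\max\Big\{\sum_{v\in Q}y_v:\ y\ge0,\ \sum_{v\in Q\cap B(g,r)}y_v\le1\ \text{ for all } g\in Z\Big\}.\tag{1}$$

This number is computable in polynomial time, is nondecreasing in $Q$, and is at most $M$. The greedy algorithm covers $Q$ with at most $\Lambda\tau_r(Q)$ such balls (Lovász 1975).

For $x\in U$, let $Y(x,\rho)$ be the component of $H(U\cap B(x,\rho))$ containing $x$.

**Definition 1** *The set $U$ is $(r,K,\rho)$-thin if $\tau_r(Y(x,\rho))\le K$ for every $x\in U$.*

The initial set $U$ is $(1,M,\rho)$-thin for every $\rho$. Thinness gives each vertex a small cover of its surroundings, but the covers of neighboring vertices may be unrelated. The next definition describes the agreement we need.

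**Definition 2** *A family $(F_v)_{v\in U}$ of functions on $V$ is $\sigma$-coherent if $F_u(x)=F_v(x)$ whenever $\{u,v\}$ is an edge of $H(U)$ and $u,v\in B(x,\sigma)$.*

A family of subsets of $V$ is treated as the family of their indicator functions.

**Proposition 3** *Let $(F_v)$ be $\sigma$-coherent.*

*(a) If $u$ and $v$ lie in a connected subset of $U\cap B(x,\sigma)$, then $F_u(x)=F_v(x)$.*

*(b) Let $a\le\sigma$. Suppose that $F'_v(x)$ is determined by $x$ and by the restriction of $F_v$ to $B(x,a)$, through a rule that does not depend on $v$. Then $(F'_v)$ is $(\sigma-a)$-coherent.*

**Proof:** For (a), apply the definition along a path from $u$ to $v$. For (b), let $\{u,v\}$ be an edge of $H(U)$ inside $B(x,\sigma-a)$. It lies inside $B(x',\sigma)$ for every $x'\in B(x,a)$. Hence $F_u$ and $F_v$ agree on $B(x,a)$. ∎

## 4 A coherent choice of roots

We now show that thinness provides covers that are both small and coherent. The number of balls grows polynomially, but their radius is unchanged.

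**Proposition 4** *Let $r,K\ge1$ and $\sigma\ge0$. Suppose that $U$ is $(r,K,\rho)$-thin with $\rho\ge2\sigma+10r\lambda$. Then one can find in expected polynomial time a $\sigma$-coherent family $(S_v)_{v\in U}$ of subsets of $Z$ such that, for all $v\in U$,*

$$S_v\cap B(v,r)\neq\emptyset\qquad\text{and}\qquad |S_v|\le(9K\Lambda)^3.$$

**Proof:** For each $x\in U$, fix a set $R(x)$ of at most $K\Lambda$ roots whose balls of radius $r$ cover $Y(x,\rho)$. Put

$$A_v^0=\{x\in U:\ v\in Y(x,\rho/2)\}.$$

This family is $(\rho/2)$-coherent, because two adjacent vertices of $U\cap B(x,\rho/2)$ lie in the same component. Clearly $v\in A_v^0$. If $x\in A_v^0$, then $Y(x,\rho/2)$ is a connected subset of $U\cap B(v,\rho)$ containing both $x$ and $v$. Hence $A_v^0\subseteq Y(v,\rho)$.

Let $n_i=(19K\Lambda)^2N^{2^{-i}}$. We construct sets $A_v^0\supseteq A_v^1\supseteq\dots\supseteq A_v^\lambda$ such that:

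**(i)** $|A_v^i|\le n_i$;

**(ii)** $A_v^i$ contains a vertex within distance $2ri$ of $v$;

**(iii)** the family $(A_v^i)$ is $(\rho/2-2ri)$-coherent.

These properties hold for $i=0$. Assume them for some $i<\lambda$ and put $\theta=\sqrt{n_i}$. Call $x\in A_v^i$ *sparse for $v$* if $|A_v^i\cap B(x,2r)|\le\theta$. A ball of radius $r$ that contains such a vertex contains at most $\theta$ vertices of $A_v^i$. The balls given by $R(v)$ cover $A_v^i$, so at most $K\Lambda\theta$ vertices are sparse for $v$.

Draw one sample $\Sigma\subseteq V$, common to all $v$, by including each vertex independently with probability $\min\{1,3\Lambda/\theta\}$. Let $A_v^{i+1}$ consist of the vertices of $A_v^i$ that are sparse for $v$ or belong to $\Sigma$. Property (iii) for $i+1$ follows from Proposition 3(b).

If $x\in A_v^i$ is not sparse for $v$, then $\Sigma$ misses $A_v^i\cap B(x,2r)$ with probability at most $e^{-3\Lambda}$. The expected size of $A_v^i\cap\Sigma$ is at most $3\Lambda\theta$. By the Chernoff bound, this size exceeds $18\Lambda\theta$ with probability at most $2^{-18\Lambda\theta}$. The probability that any of these events occurs is at most

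$$N^2e^{-3\Lambda}+N2^{-18\Lambda}<1/2.$$

Redraw $\Sigma$ until none occurs. Then every vertex of $A_v^i$ is within distance $2r$ of $A_v^{i+1}$, which gives (ii). Moreover,

$$|A_v^{i+1}|\le K\Lambda\theta+18\Lambda\theta\le19K\Lambda\theta=n_{i+1},$$

which gives (i).

Finally, define

$$S_v=\bigcup_{x\in A_v^\lambda}\big(R(x)\cap B(x,2r\lambda+r)\big).$$

Since $N^{2^{-\lambda}}\le2$, we have $|S_v|\le2(19K\Lambda)^2K\Lambda\le(9K\Lambda)^3$.

Whether $g\in S_v$ is determined by $A_v^\lambda\cap B(g,2r\lambda+r)$. The family is therefore coherent with parameter $\rho/2-4r\lambda-r\ge\sigma$.

By (ii), some $x\in A_v^\lambda$ satisfies $d(x,v)\le2r\lambda$. As $x\in A_v^0$, we have $v\in Y(x,\rho)$, so some $g\in R(x)$ satisfies $d(g,v)\le r$. This root belongs to $S_v$. ∎

## 5 Reducing the covering numbers

The weights in (1) measure how many nearly independent chances a set has of being reached. This is made precise by a special case of the inequality of Finner (1992).

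**Lemma 1** *Let $(\xi_g)_{g\in Z}$ be independent random variables. For each $v$ in a finite set, let $\mathcal F_v$ be an event determined by the variables with indices in $I_v\subseteq Z$, and let $y_v>0$. If $\sum_{v:\,g\in I_v}y_v\le1$ for every $g$, then*

$$\Pr\Big[\bigcap_v\mathcal F_v\Big]\le\prod_v\Pr[\mathcal F_v]^{y_v}.$$

**Proof:** The left side is the expectation of $\prod_v f_v^{y_v}$, where $f_v$ is the indicator of $\mathcal F_v$. Integrate one variable $\xi_g$ at a time. The factors that depend on it have exponents with sum at most 1. By Hölder's inequality, the integral is at most the product obtained by replacing each $f_v$ by its average over $\xi_g$. Repeat for all $g$. ∎

**Proposition 5** *Let $r,K\ge1$ and $\rho'\ge0$. Suppose that $U$ is $(r,K,\rho)$-thin with $\rho\ge2(r+12)+10r\lambda$. Then, in expected polynomial time, one can extend the partial partition so that the new set of unassigned vertices is $(r+12,K',\rho')$-thin, where*

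$$K'=3\sqrt{\Lambda^3K}.$$

*The reach increases by $O(r+\rho')$.*

**Proof:** In this proof, $U$ and the leads refer to the partial partition before the extension.

*Cores.* Start with $U_0=U$. While there is an $x\in U_0$ whose component $Q$ in $H(U_0\cap B(x,\rho'))$ satisfies $\tau_{r+12}(Q)>K'$, call $Q$ a *core* and remove it from $U_0$. This produces at most $N$ cores. They are disjoint and connected, and have diameter at most $2\rho'$.

If all cores become assigned, the new unassigned set is contained in the final $U_0$. It is then $(r+12,K',\rho')$-thin, by monotonicity of $\tau_{r+12}$. It therefore suffices to make every core anchored and then to absorb the cores.

*Cells.* Take the family $(S_v)$ of Proposition 4 with $\sigma=r+12$, and regard it as fixed. Order the roots by independent variables $\xi_g$, uniform on $[0,1]$; only the resulting random order is used. For $i=1,\dots,6$ and $u\in U$, let $\varphi_i(u)$ be the first root of the nonempty set

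$$S_u\cap B(u,r+2i-1).$$

The *$i$-cells* are the components of the graphs $H(\varphi_i^{-1}(g))$, for $g\in Z$. For fixed $i$ they are disjoint, and they have diameter at most $2r+22$.

*The chance of one lead.* For $v\in U$ and $0\le i\le6$, put $b_i=|S_v\cap B(v,r+2i)|$. We have $b_0\ge1$ and $b_6\le(9K\Lambda)^3$. Hence there is an index $i=i(v)\in\{1,\dots,6\}$ with

$$\frac{b_{i-1}}{b_i}\ge p,\qquad\text{where } p=(9K\Lambda)^{-1/2}.$$

For this index, let $\mathcal E_v$ be the event that the first root of $S_v\cap B(v,r+2i)$ lies in $B(v,r+2i-2)$. It has probability at least $p$. It is determined by the variables $\xi_g$ with $d(g,v)\le r+12$.

We claim that if $\mathcal E_v$ occurs, then $v$ lies in an anchored $i$-cell. Let $u\in L(v)$. For every $g\in B(u,r+2i-1)$, the connected set $L(v)$ lies in $U\cap B(g,r+12)$. By Proposition 3(a), $g\in S_u$ if and only if $g\in S_v$. Since $d(u,v)\le1$, it follows that

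$$S_v\cap B(v,r+2i-2)\ \subseteq\ S_u\cap B(u,r+2i-1)\ \subseteq\ S_v\cap B(v,r+2i).$$

When $\mathcal E_v$ occurs, these three sets have the same first root. Thus $\varphi_i$ is constant on $L(v)$. The $i$-cell of $v$ then contains the anchored set $L(v)$, which proves the claim.

*The chance of one core.* Let $Q$ be a core and let $y$ be an optimal solution of (1) for $\tau_{r+12}(Q)$. Apply Lemma 1 to the complements of the events $\mathcal E_v$ with $y_v>0$, taking $I_v=Z\cap B(v,r+12)$. Its hypothesis is exactly the set of constraints in (1). The probability that no $\mathcal E_v$ with $v\in Q$ occurs is therefore at most

$$(1-p)^{\tau_{r+12}(Q)}\le e^{-pK'}=e^{-\Lambda}=\frac1{eN}.$$

With probability at least $1-1/e$, every core thus meets an anchored cell. Redraw the order until this is the case.

*Absorption.* For $i=1,\dots,6$ in turn, absorb the $i$-cells that were anchored at the start. Every core now contains an assigned vertex, so the cores can be absorbed as well. By Proposition 2, the reach increases by at most $6(2r+23)+2\rho'+1$. ∎

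**Remark 2.** One could instead define cores by the presence of many vertices whose balls of radius $r+12$ are disjoint. The events would then be independent, but the covering radius would double in each round. The fractional weights keep its growth additive.

## 6 Completing the partition

Iterating Proposition 5 brings $K$ down to order $\Lambda^3$ and no further. The remaining vertices are handled by a coloring. To preserve coherence, the color of a root must be computed from its surroundings alone. We use the following published result.

**Theorem 3** (Ghaffari, Grunau and Rozhoň 2021) *For every integer $\nu\ge2$ there are positive integers $c=O(\log\nu)$, $w=O(\log^2\nu)$ and $t=O(\log^5\nu)$, with $w\le t$, and a deterministic procedure with the following properties. Given a graph whose vertices have distinct names in $\{1,\dots,\nu\}$, it colors the vertices with $c$ colors so that:*

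*(a) two vertices joined by a monochromatic path are at graph distance at most $w$;*

*(b) the color of a vertex depends only on $\nu$ and on the named subgraph induced by the vertices at graph distance at most $t$ from it.*

This is their weak-diameter network decomposition in $t$ communication rounds, applied after adding isolated vertices to obtain exactly $\nu$ vertices. Its local computations are elementary, and it can be simulated in time polynomial in $\nu$.

The algorithm of Ghaffari and Grunau (2024) gives (a) and (b) with $c,w=O(\log\nu)$ and $t=\log^2\nu\,(\log\log\nu)^{O(1)}$. We use this second version only for the existence statement in Theorem 1.

We need short names for the roots, and obtain them in the manner of Linial (1992). Let $D=\lceil(162\Lambda^4)^3\rceil$, which bounds $|S_v|$ in Proposition 4 when $K=18\Lambda^3$. Let $P$ be the $(\lfloor D\log_2N\rfloor+1)$th prime, and let $\nu=P^2$. Then $\nu=\Lambda^{O(1)}$, so $\log\nu=O(\lambda)$. From now on, $c$, $w$ and $t$ refer to this value of $\nu$.

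**Proposition 6** *Let $r\ge1$ and $h=2r+3$. Suppose that $U$ is $(r,18\Lambda^3,\rho)$-thin with $\rho\ge24ht+10r\lambda$. Then all of $U$ can be assigned while increasing the reach by at most $ch(w+1)$. With the procedure of Theorem 3, this takes expected polynomial time.*

**Proof:** Again $U$ and the leads refer to the given partial partition. Take the family $(S_v)$ of Proposition 4 with $\sigma=12ht$.

*Names.* Identify the roots with distinct integers in $\{1,\dots,N\}$. For $g\in S_v$, form the product of the numbers $|g-g'|$ over all $g'\in S_v\cap B(g,6ht)$ other than $g$. This product is at most $N^D$, so some prime not exceeding $P$ does not divide it. Let $q$ be the smallest such prime. The name of $g$ relative to $v$ is the pair $(q,\ g\bmod q)$, encoded in a fixed way in $\{1,\dots,\nu\}$. Vertices outside $S_v$ receive the value 0.

Two roots of $S_v$ at distance at most $6ht$ have different names, since otherwise $q$ would divide their difference. By Proposition 3(b), the family of names is $6ht$-coherent.

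*Colors.* Let $G_v$ be the graph on $S_v$ in which two roots are adjacent if their distance is at most $h$. For $g\in S_v$, run the coloring procedure on the subgraph of $G_v$ induced by $S_v\cap B(g,ht)$, whose names are distinct. Let $\chi_v(g)$ be the color that $g$ receives, and put $\chi_v=0$ outside $S_v$. By Proposition 3(b), the family $(\chi_v)$ is $5ht$-coherent.

For each $v\in U$, choose $\gamma(v)\in S_v\cap B(v,r)$ and give $v$ the color $\chi_v(\gamma(v))$. Let $U_k$ be the union of the leads of the vertices of color $k$. The sets $U_1,\dots,U_c$ cover $U$.

*Components of $H(U_k)$.* Let $v_0,\dots,v_m$ be vertices of color $k$ such that consecutive leads intersect or are joined by an edge. Put $g_l=\gamma(v_l)$. Then $d(v_l,v_{l+1})\le3$, and so $d(g_l,g_{l+1})\le h$. We claim that

$$d(g_0,g_l)\le hw\qquad\text{for all } l.\tag{2}$$

Otherwise, let $j$ be the first index violating (2). All of $g_0,\dots,g_j$ lie within distance $h(w+1)\le2ht$ of $g_0$. The set $L(v_0)\cup\dots\cup L(v_j)$ is a connected subset of $U$. For each $l\le j$, it lies within distance $4ht+r+1\le5ht$ of $g_l$. Proposition 3(a) gives

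$$\chi_{v_0}(g_l)=\chi_{v_l}(g_l)=k.$$

In particular, $g_l\in S_{v_0}$.

Let $G'$ be the subgraph of $G_{v_0}$ induced by $S_{v_0}\cap B(g_0,3ht)$. Its names are distinct. For $l\le j$, every path of $G_{v_0}$ that starts at $g_l$ and has at most $t$ edges stays in $B(g_l,ht)\subseteq B(g_0,3ht)$. By Theorem 3(b), the procedure run on $G'$ therefore gives $g_l$ the color $\chi_{v_0}(g_l)=k$.

Consecutive roots among $g_0,\dots,g_j$ are equal or adjacent in $G'$. By Theorem 3(a), $g_0$ and $g_j$ are at graph distance at most $w$. Hence $d(g_0,g_j)\le hw$, a contradiction. This proves (2).

Any two vertices in one component of $H(U_k)$ lie in the first and last leads of such a sequence. By (2), the component has diameter at most $hw+2r+2=h(w+1)-1$. It contains a lead, so it is anchored. Absorb the components of $H(U_k)$ for $k=1,\dots,c$ in turn. Proposition 2 gives the stated bound. ∎

## 7 An algorithm for general graphs

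### 7.1 Formal description

For $0\le j\le\mu$, put

$$r_j=1+12j,\qquad K_j=9\Lambda^3M^{2^{-j}}.$$

Let $h=2r_\mu+3$, and put

$$\rho_j=12r_\mu\lambda\quad(j<\mu),\qquad \rho_\mu=24ht+10r_\mu\lambda.$$

Only the last round needs the large value of $\rho$ required by the coloring.

**Algorithm DISJOIN**

**Step 1. Initialization**

Delete the edges of $H$ with dissimilarity greater than $\Delta$. If $\Delta=0$, take the components of $H$ as clusters and go to Step 4. Otherwise, scale so that $\Delta=1$. Choose a root in each set of the cover and make each root a cluster.

**Step 2. Reduction of the covering numbers**

For $j=0,1,\dots,\mu-1$, apply Proposition 5 with $r=r_j$, $K=K_j$, $\rho=\rho_j$ and $\rho'=\rho_{j+1}$.

**Step 3. Completion**

Apply Proposition 6 with $r=r_\mu$ and $\rho=\rho_\mu$.

**Step 4. Number of clusters**

While there are fewer than $M$ clusters, detach a leaf from a spanning tree of a cluster that has at least two vertices. Output the partition.

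### 7.2 Proof of Theorem 1

The case $\Delta=0$ was settled in Section 3, so let $\Delta=1$.

After $j$ rounds of Step 2, the set $U$ is $(r_j,K_j,\rho_j)$-thin. This holds for $j=0$, since $r_0=1$ and $K_0\ge M$. For $j<\mu$ we have

$$\rho_j\ge2r_{j+1}+10r_j\lambda\qquad\text{and}\qquad 3\sqrt{\Lambda^3K_j}=K_{j+1},$$

so Proposition 5 gives the statement for $j+1$.

Since $M^{2^{-\mu}}\le2$, we have $K_\mu\le18\Lambda^3$. Proposition 6 thus applies in Step 3 and leaves no vertex unassigned.

As $r_\mu$ and $h$ are $O(\mu)$, the final reach is at most

$$\sum_{j=0}^{\mu-1}O(r_j+\rho_{j+1})+ch(w+1)=O\big(\mu^2\lambda+\mu t+\mu cw\big).\tag{3}$$

The diameter is at most twice the reach, and Step 4 does not increase it.

Recall that $\mu\le\lambda$ and $\log\nu=O(\lambda)$. With the parameters of Theorem 3, the bound (3) is $O(\mu\lambda^5)$, and every step takes expected polynomial time. With those of Ghaffari and Grunau (2024), it is $O(\mu\lambda^2\log^b(2\lambda))$ for a constant $b$. ∎

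## 8 Conclusions

Connectivity constraints can force chaining, but only a little of it. For dissimilarities satisfying the triangle inequality, passing from overlapping to disjoint connected clusters increases the diameter by a worst-case factor between $\Omega(\log\log N)$ and $(\log\log N)^{3+o(1)}$. The minimum diameter and the minimum radius of a connected partition can be approximated within $O((\log\log N)^6)$, in expected polynomial time and on every contiguity graph. For the diameter, a lower bound on the border split can be enforced exactly at the same time.

These results are asymptotic, and we make no claim about performance on instances of practical size. The exact power of $\log\log N$ in the cost of forbidding overlaps is not determined here. Nor do we improve the bound $O(\log^2M)$ as a function of $M$ alone.
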